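\documentclass[conference]{IEEEtran}
\usepackage{amsmath, amssymb}

\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\vect}[1]{\mathbf{#1}}
\newcommand{\E}[1]{\mathsf{E}\!\left[#1\right]}
\newcommand{\CG}{\mathsf{C}}
\newcommand{\Bc}{B^{\mathrm{c}}}
\newcommand{\trans}{{\mathsf{T}}}
\DeclareMathOperator{\mmse}{mmse}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Capacity Region of the Two-User Gaussian Multiple-Access
  Channel Whose Noise Consists of Two Independent Strictly-Causal States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We determine the capacity region of the two-user Gaussian
  multiple-access channel whose noise is the sum of two independent
  white Gaussian states, each known strictly causally to one encoder.
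  The sum-rate constraint is the same as without state information, but
  each individual constraint involves only that user's own state. Our
  scheme compresses neither state. For two symmetric users, the
  compression-based inner bound of Li, Simeone, and Yener yields at most
  half of the gain in individual rate, and for $K$ symmetric users at
  most a fraction $1/K$.

  Two extensions to $K$ users follow. When each user knows its own
  independent white Gaussian state, with or without additional receiver
  noise, we find all the rate tuples that attain the sum capacity. When
  the noise is a sum of independent white Gaussian states, each known to
  some nonempty set of users, we find the capacity region under a total
  power constraint.
\end{abstract}

\section{Introduction}

A lone transmitter gains no capacity from learning the past values of an
independent and identically distributed (IID) channel state.
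Transmitters that share a receiver can gain, as Lapidoth and Steinberg
discovered. They studied the multiple-access channel (MAC) with one state
known strictly causally to both encoders \cite{LScommon}, and with two
independent states, one per encoder \cite{LSisit}, \cite{LSdouble}. In
their general schemes the encoders compress the past states and convey
the result to the receiver. Li, Simeone, and Yener \cite{LSY} and
Lapidoth and Steinberg \cite{LSnote} enlarged the resulting inner bounds
by compressing the past inputs together with the states.

For the two-user Gaussian MAC, the capacity region is known when the
entire noise is revealed strictly causally to both encoders
\cite{LScommon} or to one of them \cite{LSisit}. This paper treats the
case where each encoder sees only a part of the noise.

Our main result is the capacity region in the ``double-state scenario,''
where the noise is the sum of two independent Gaussian states, one per
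encoder (Theorem~\ref{thm:two}). It holds for all powers and variances.
To our knowledge, the region was previously known only when one of the
variances is zero. The bound of \cite{LSY} falls short of it already for
symmetric users, whatever the auxiliary random variables. With $K$
symmetric users, the largest individual rate in that bound tends to zero
as $K$ grows, whereas the true value does not depend on $K$
(Example~\ref{ex:lsy}).

We give two further results for $K$ users. If each user has its own
independent Gaussian state, we determine the set of rate tuples that
attain the sum capacity, for all powers and with receiver noise allowed
(Theorem~\ref{thm:face}). If independent Gaussian states are shared among
the users in an arbitrary pattern and there is no other noise, we
determine the capacity region under a total power constraint and under
suitably matched individual constraints (Theorem~\ref{thm:shared}).
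Outside the double-state scenario we do not obtain the whole region for
arbitrary individual powers.

All these results use one coding scheme. Its filter is that of Schalkwijk
and Kailath \cite{SK}, written as a noise-shaping filter as in
\cite{CoverPombra}, \cite{Kim}, and concatenated with an outer code as in
\cite{LapidothWigger}. A Schalkwijk--Kailath scheme for encoders that
both know the entire noise appears in \cite{LScommon}. We observe that no
encoder needs to know the entire noise: if every encoder applies the same
filter to its own part, the channel adds up the results. Applying one
linear map at separate encoders is an idea of K\"orner and Marton
\cite{KM}, which Philosof and Zamir \cite{PZ} used for the MAC with
noncausally known states.

\subsection{The Channel}

There are $K \geq 2$ transmitters, indexed by $\set{K} = \{1,\ldots,K\}$.
With each subset $A \subseteq \set{K}$ we associate a state sequence
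$\{S_{A,i}\}$ that is IID $\mathcal{N}(0,\sigma_A^2)$, where
$\sigma_A \geq 0$. These sequences are independent. The output at time
$i$ is
\begin{equation}
  Y_i = \sum_{k \in \set{K}} X_{k,i} + W_i, \qquad
  W_i = \sum_{A \subseteq \set{K}} S_{A,i},
\end{equation}
and the noise variance $\sigma^2 = \sum_A \sigma_A^2$ is positive. The
state $S_A$ is revealed strictly causally to the transmitters in $A$.
Nobody sees $S_\emptyset$, which we call the receiver noise.

\begin{definition}
  Fix positive powers $P_1,\ldots,P_K$. Let the messages $M_k$ be uniform
  over $\{1,\ldots,\nu_k\}$ and independent of each other and of the
  states. A code of blocklength $n$ consists of measurable encoders
  \begin{equation*}
    X_{k,i} = f_{k,i}\bigl(M_k, (S_A^{i-1})_{A \ni k}\bigr),
    \quad k \in \set{K}, \ i = 1,\ldots,n,
  \end{equation*}
  that satisfy
  \begin{equation}
    \label{eq:power}
    \frac{1}{n} \sum_{i=1}^n \E{X_{k,i}^2} \leq P_k, \quad k \in \set{K},
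  \end{equation}
  and of a decoder that guesses $(M_1,\ldots,M_K)$ from $Y^n$.
\end{definition}

A nonnegative tuple $(R_1,\ldots,R_K)$ is achievable if there are codes
with $\nu_k = \lceil e^{nR_k} \rceil$ whose average error probability
tends to zero as $n \to \infty$. The capacity region $\set{C}$ is the
closure of the achievable tuples.

Rates are in nats, and $\CG(x) = \frac12 \ln(1+x)$. Vectors are in
boldface. For $B \subseteq \set{K}$ we write $\Bc = \set{K} \setminus B$,
$M_B = (M_k)_{k \in B}$, and $R(B) = \sum_{k \in B} R_k$, and similarly
for other quantities indexed by the transmitters. We also write
$\mmse(\vect{Z}|F) = \E{\|\vect{Z} - \E{\vect{Z}|F}\|^2}$, so that every
random $n$-vector of finite second moment satisfies
\begin{equation}
  \label{eq:maxent}
  h(\vect{Z}|F) \leq \frac{n}{2}
  \ln \Bigl( \frac{2\pi e}{n} \mmse(\vect{Z}|F) \Bigr).
\end{equation}

Every point of $\set{C}$ is the limit of the rates of a sequence of codes
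with growing blocklengths and vanishing error probabilities. Along such a
sequence, Fano's inequality gives
\begin{equation}
  \label{eq:fano}
  n R(B) \leq I(M_B; \vect{Y} | M_{\Bc}) + o(n),
  \quad B \subseteq \set{K}.
\end{equation}

\subsection{The Three Scenarios}

In the \emph{private-states scenario} no state is known to more than one
transmitter. We then write $S_k$ and $\sigma_k^2$ for the state of
Transmitter~$k$ and its variance, and $S_0$ and $\sigma_0^2$ for the
receiver noise and its variance.

The \emph{double-state scenario} is the special case with $K=2$ and
$\sigma_0 = 0$:
\begin{equation*}
  Y_i = X_{1,i} + X_{2,i} + S_{1,i} + S_{2,i}.
\end{equation*}

In the \emph{shared-states scenario} there is no receiver noise, and the
variances $\sigma_A^2$ are otherwise arbitrary. It includes the
double-state scenario, and also the single-state scenario, in which only
$S_{\set{K}}$ is present.

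\section{The Double-State Scenario}

Without state information, the capacity region is described by
$R_k \leq \CG(P_k/\sigma^2)$ and $R_1+R_2 \leq \CG((P_1+P_2)/\sigma^2)$.
The following result gives the region with state information when one
state is null; see also \cite[Remark~4]{LSY}.

\begin{theorem}[\cite{LSisit}]
  \label{thm:LSone}
  In the double-state scenario with $\sigma_2 = 0$, the region $\set{C}$
  comprises the nonnegative pairs with $R_1 \leq \CG(P_1/\sigma_1^2)$ and
  $R_1+R_2 \leq \CG((P_1+P_2)/\sigma_1^2)$.
\end{theorem}

In this case the state can be computed from the inputs and the output, so
describing it to the receiver costs no sum rate. With two nonzero states
only their sum can be computed, and separate descriptions convey
information for which the receiver has no use. The next theorem shows
that this loss can be avoided altogether.

\begin{theorem}
  \label{thm:two}
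  In the double-state scenario, $\set{C}$ is the set of nonnegative pairs
  satisfying
  \begin{subequations}
    \label{eq:two}
    \begin{align}
      R_1 & \leq \CG(P_1/\sigma_1^2) \label{eq:two_a} \\
      R_2 & \leq \CG(P_2/\sigma_2^2) \label{eq:two_b} \\
      R_1 + R_2 & \leq
      \CG\Bigl( \frac{P_1+P_2}{\sigma_1^2+\sigma_2^2} \Bigr),
      \label{eq:two_c}
    \end{align}
  \end{subequations}
  where a constraint with a zero denominator is void.
\end{theorem}

In our scheme the encoders spend part of their power on reshaping the
noise. Within each frame they enlarge it by a fixed factor in all
directions but one, and they make it exponentially small in the remaining
direction. This direction is the same for all the encoders, so it is
quiet at the receiver too. It supports a positive rate per channel use at
negligible power, and any transmitter can use it. We analyze the scheme
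for $K$ transmitters, since we shall need it in that generality.

\begin{lemma}
  \label{lem:inner}
  Suppose that $W_i = \sum_{k \in \set{K}} W_{k,i}$, where $W_{k,i}$ is a
  linear combination of $(S_{A,i})_{A \ni k}$ whose coefficients do not
  depend on $i$. Let $v_k$ be the variance of $W_{k,i}$, and let
  $\gamma > 0$ satisfy $\gamma v_k \leq P_k$ for all $k$. Then $\set{C}$
  contains every nonnegative tuple for which
  \begin{equation}
    \label{eq:inner}
    R(B) \leq
    \CG\Bigl( \gamma + \frac{P(B) - \gamma v(B)}{\sigma^2} \Bigr),
    \quad \emptyset \neq B \subseteq \set{K}.
  \end{equation}
\end{lemma}

\begin{IEEEproof}
  The right-hand side of \eqref{eq:inner} is positive and continuous in
  $\gamma$, and $\set{C}$ is closed. We may therefore decrease $\gamma$
  slightly and assume that $Q_k = P_k - \gamma v_k$ is positive for all
  $k$.

  Let $a = \sqrt{1+\gamma}$, and divide time into frames of $\ell$
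  symbols. At the $i$-th symbol of a frame, Transmitter~$k$ sends
  \begin{equation}
    \label{eq:filter}
    X_{k,i} = U_{k,i} - \gamma \sum_{j=1}^{i-1} a^{j-i} W_{k,j},
  \end{equation}
  where the indices refer to the current frame and $U_{k,i}$ depends only
  on $M_k$. The second term in \eqref{eq:filter} has mean zero and is
  independent of $M_k$. Its variance is at most
  \begin{equation*}
    \gamma^2 v_k \sum_{m \geq 1} a^{-2m} = \gamma v_k.
  \end{equation*}
  Thus \eqref{eq:power} holds whenever the symbols $U_{k,i}$ have average
  power at most $Q_k$.

  Summing \eqref{eq:filter} over $k$, we find that the outputs of a frame
  are
  \begin{equation}
    \label{eq:frame}
    \vect{Y} = \sum_{k \in \set{K}} \vect{U}_k + \mathsf{G} \vect{W},
    \qquad \vect{W} \sim \mathcal{N}(\vect{0}, \sigma^2 \mathsf{I}),
  \end{equation}
  where $\mathsf{G}$ is lower triangular, with $G_{ii} = 1$ and
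  $G_{ij} = -\gamma a^{j-i}$ for $j<i$. For $i \geq j$,
  \begin{equation*}
    \sum_{m<j} G_{im} G_{jm}
    = \gamma^2 \sum_{m=1}^{j-1} a^{2m-i-j}
    = \gamma a^{j-i} - \gamma a^{2-i-j}.
  \end{equation*}
  Adding the term $m=j$, which equals $G_{ij}$, we obtain
  \begin{equation}
    \label{eq:GG}
    \mathsf{G}\mathsf{G}^\trans
    = a^2 \mathsf{I} - \gamma \vect{b}\vect{b}^\trans,
    \qquad \vect{b} = (1, a^{-1}, \ldots, a^{1-\ell})^\trans.
  \end{equation}
  Since $\gamma \|\vect{b}\|^2 = a^2 - a^{2-2\ell}$, the noise in
  \eqref{eq:frame} has variance $\sigma^2 a^{2-2\ell}$ in the direction
  of $\vect{b}$, and variance $\sigma^2 a^2$ in every direction
  orthogonal to it.

  The noises of different frames are independent, so \eqref{eq:frame} is
  a memoryless Gaussian vector MAC with inputs
  $\vect{U}_1,\ldots,\vect{U}_K$. We apply its coding theorem \cite{EGK}
  with independent inputs
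  $\vect{U}_k \sim \mathcal{N}(\vect{0}, Q_k \mathsf{I})$. It shows that
  $\set{C}$ contains every tuple such that, for all nonempty $B$,
  \begin{align}
    \ell R(B) & \leq I(\vect{U}_B; \vect{Y} | \vect{U}_{\Bc}) \nonumber \\
    & = (\ell-1)\, \CG\Bigl( \frac{Q(B)}{\sigma^2 a^2} \Bigr)
    + \CG\Bigl( \frac{Q(B)}{\sigma^2 a^{2-2\ell}} \Bigr).
    \label{eq:finite}
  \end{align}
  Divide by $\ell$ and let $\ell \to \infty$. Because $Q(B)>0$, the bound
  on $R(B)$ tends to
  \begin{equation*}
    \CG\Bigl( \frac{Q(B)}{\sigma^2 a^2} \Bigr) + \ln a
    = \CG\Bigl( \gamma + \frac{Q(B)}{\sigma^2} \Bigr),
  \end{equation*}
  which is the right-hand side of \eqref{eq:inner}.
\end{IEEEproof}

The matching converse is essentially the outer bound of \cite{LSisit},
\cite{LSdouble}. We include a proof because its steps are used again in
Section~\ref{sec:private}.

\begin{lemma}
  \label{lem:genie}
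  In the private-states scenario, let $B \subseteq \set{K}$ be such that
  $\tau^2 = \sigma_0^2 + \sum_{k \in B} \sigma_k^2$ is positive. Then
  every tuple in $\set{C}$ satisfies $R(B) \leq \CG(P(B)/\tau^2)$.
\end{lemma}

\begin{IEEEproof}
  Set $P_0 = 0$, let $M_0$ be null, and define the $n$-vectors
  \begin{equation}
    \label{eq:T}
    \vect{T}_0 = \vect{S}_0, \qquad
    \vect{T}_k = \vect{X}_k + \vect{S}_k, \quad k \in \set{K}.
  \end{equation}
  The pairs $(M_k,\vect{T}_k)$, $0 \leq k \leq K$, are independent. Since
  $X_{k,i}$ is independent of $S_{k,i}$,
  \begin{equation}
    \label{eq:Tpower}
    \E{\|\vect{T}_k\|^2} \leq n (P_k + \sigma_k^2).
  \end{equation}
  Let $\tilde{\vect{Y}} = \vect{T}_0 + \sum_{k \in B} \vect{T}_k$. Then
  \begin{subequations}
    \begin{align}
      h(\tilde{\vect{Y}})
      & \leq \frac{n}{2} \ln \bigl( 2\pi e (P(B) + \tau^2) \bigr)
      \label{eq:hY} \\
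      h(\tilde{\vect{Y}} | M_B)
      & \geq \frac{n}{2} \ln ( 2\pi e \tau^2 ).
      \label{eq:hYM}
    \end{align}
  \end{subequations}
  The first inequality follows from \eqref{eq:maxent},
  \eqref{eq:Tpower}, and independence. For the second, use the chain rule
  and condition the $i$-th term also on all the states before time $i$.
  This fixes the inputs at time $i$ and leaves only fresh noise of
  variance $\tau^2$. Finally, by independence,
  $I(M_B;\vect{Y}|M_{\Bc}) \leq I(M_B;\tilde{\vect{Y}})$, and the claim
  follows from \eqref{eq:fano}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:two}]
  Lemma~\ref{lem:genie} shows that \eqref{eq:two} is necessary. For
  sufficiency, label the transmitters so that
  $P_1/\sigma_1^2 \leq P_2/\sigma_2^2$. Apply Lemma~\ref{lem:inner} with
  $W_{k,i} = S_{k,i}$ and $\gamma = P_1/\sigma_1^2$. For $B=\{1\}$,
  Inequality~\eqref{eq:inner} is \eqref{eq:two_a}. For $B = \{2\}$ and
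  for $B=\{1,2\}$, the argument of $\CG$ in \eqref{eq:inner} is
  \begin{equation*}
    \gamma + \frac{P_2 - \gamma \sigma_2^2}{\sigma_1^2+\sigma_2^2}
    = \frac{P_1+P_2}{\sigma_1^2+\sigma_2^2},
  \end{equation*}
  so both of these inequalities follow from \eqref{eq:two_c}.
\end{IEEEproof}

\section{The Private-States Scenario}
\label{sec:private}

For $K$ transmitters with private states, Li \emph{et al.}
\cite[Theorem~5]{LSY} derived the following inner bound, which for $K=2$
contains that of \cite{LSisit}. Take independent triples $(X_k,S_k,V_k)$,
$k \in \set{K}$, with $X_k$ independent of $S_k$ and with
$I(V_k;S_k|X_k)$ finite. Collect the nonnegative rates and the powers
that satisfy $\E{X_k^2} \leq P_k$ and
\begin{multline}
  \label{eq:lsy}
  R(B) \leq I(X_B, V_B; Y | X_{\Bc}, V_{\Bc}) \\
  - \sum_{k \in B} I(V_k; S_k | X_k), \quad B \subseteq \set{K}.
\end{multline}
The bound is the convex hull of all such rate--power tuples. The next
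example measures its distance from the capacity region.

\begin{example}
  \label{ex:lsy}
  Let $\sigma_0 = 0$, and let $\sigma_k^2 = 1$ and $P_k = P$ for all
  $k \in \set{K}$. Without state information, the largest value of $R_1$
  is $\CG(P/K)$. With it, $\set{C}$ is the simplex
  \begin{equation}
    \label{eq:sym}
    R(\set{K}) \leq \CG(P),
  \end{equation}
  so $R_1$ can be as large as $\CG(P)$. But every tuple in the bound of
  Li \emph{et al.} satisfies
  \begin{equation}
    \label{eq:gap}
    R_1 \leq \CG(P/K) + \frac{1}{K} \bigl( \CG(P) - \CG(P/K) \bigr).
  \end{equation}
  That bound thus yields at most a fraction $1/K$ of the gain, and for
  fixed $P$ the right-hand side of \eqref{eq:gap} vanishes as
  $K \to \infty$.
\end{example}

Here and below we use the conditional entropy-power inequality (EPI)
\cite{EGK}: if the random $n$-vectors $\vect{Z}_k$ are conditionally
independent given $F$ and have finite conditional entropies, then
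\begin{equation}
  \label{eq:epi}
  e^{\frac{2}{n} h(\sum_k \vect{Z}_k | F)}
  \geq \sum_k e^{\frac{2}{n} h(\vect{Z}_k | F)}.
\end{equation}

\begin{IEEEproof}[Proof of Example~\ref{ex:lsy}]
  The region \eqref{eq:sym} follows from Lemma~\ref{lem:inner} with
  $W_{k,i} = S_{k,i}$ and $\gamma = P$, and from Lemma~\ref{lem:genie}
  with $B = \set{K}$.

  To prove \eqref{eq:gap}, fix triples $(X_k,S_k,V_k)$ as above. Write
  $p_k = \E{X_k^2}$, $r_k = I(V_k;S_k|X_k)$, and $r = \sum_k r_k$. Given
  $(X_{\set{K}},V_{\set{K}})$ the states are independent, with
  conditional entropies $\frac12 \ln(2\pi e) - r_k$. By \eqref{eq:epi}
  and the arithmetic--geometric mean inequality,
  \begin{align*}
    h(Y | X_{\set{K}}, V_{\set{K}})
    & \geq \frac12 \ln \Bigl( 2\pi e \sum_k e^{-2r_k} \Bigr) \\
    & \geq \frac12 \ln (2\pi e K) - \frac{r}{K}.
  \end{align*}
  The variance of $Y - \sum_{k \neq 1} X_k$ is at most $p_1 + K$, and
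  that of $Y$ is at most $p(\set{K}) + K$. Inequality~\eqref{eq:lsy} with
  $B=\{1\}$ and with $B = \set{K}$ therefore gives
  \begin{align*}
    R_1 & \leq \CG(p_1/K) + r/K \\
    R_1 & \leq \CG(p(\set{K})/K) - (K-1)\, r/K.
  \end{align*}
  Adding $K-1$ times the first inequality to the second eliminates $r$:
  \begin{equation*}
    K R_1 \leq (K-1)\, \CG(p_1/K) + \CG(p(\set{K})/K).
  \end{equation*}
  The right-hand side is concave and nondecreasing in the powers, so the
  inequality also holds on the convex hull. This proves \eqref{eq:gap}.
\end{IEEEproof}

\begin{remark}
  A gap persists if sufficiently weak receiver noise is added. The
  right-hand side of \eqref{eq:lsy} can then only decrease. In
  \eqref{eq:finite}, each of the two noise variances grows by
  $\sigma_0^2$, and for fixed $\ell$ the resulting rates are continuous
  in $\sigma_0^2$.
\end{remark}

We now allow arbitrary powers and variances. Recall that $P_0 = 0$, and
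define
\begin{equation}
  \label{eq:gstar_private}
  \gamma^* = \min \bigl\{ P_k/\sigma_k^2 :
  0 \leq k \leq K, \ \sigma_k > 0 \bigr\}.
\end{equation}
In our scheme all the transmitters use the same filter, so $\gamma$
cannot exceed $\gamma^*$. The next theorem shows that, at the sum
capacity, no code escapes this limitation.

\begin{theorem}
  \label{thm:face}
  In the private-states scenario, with or without receiver noise, the sum
  capacity is $\CG(P(\set{K})/\sigma^2)$. A nonnegative tuple with this
  sum belongs to $\set{C}$ if, and only if,
  \begin{equation}
    \label{eq:face}
    R(B) \leq \CG\biggl(
    \frac{P(B) + \gamma^* \sum_{k \in \Bc} \sigma_k^2}{\sigma^2} \biggr),
    \quad B \subseteq \set{K}.
  \end{equation}
\end{theorem}

\begin{remark}
  If $\sigma_0 > 0$, then $\gamma^* = 0$, and the tuples that attain the
  sum capacity are the same as without state information. A state that is
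  withheld from its transmitter becomes receiver noise. Hence, when both
  variances in Theorem~\ref{thm:two} are positive, the whole gain at the
  sum capacity is lost if either encoder ignores its state.
\end{remark}

The converse rests on a property of near-equality in the EPI. If
independent vectors of equal entropy nearly attain equality, then a power
constraint on one of them carries over to all the others, once a small
amount of information about them is revealed.

The proof of this property starts from Verd\'u and Guo's proof of the EPI
\cite{VerduGuo}; see also \cite{Rioul}. It uses the following identity
\cite{GSV}. If $\vect{Z}$ has a finite second moment, $F$ takes finitely
many values, and $\vect{N}$ is a standard Gaussian vector independent of
$(\vect{Z},F)$, then for $t>0$
\begin{multline}
  \label{eq:immse}
  I(\vect{Z}; \vect{Z} + \sqrt{t}\,\vect{N} | F) \\
  = \frac12 \int_t^\infty
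  \mmse(\vect{Z} | \vect{Z} + \sqrt{s}\,\vect{N}, F) \,
  \frac{\mathrm{d}s}{s^2}.
\end{multline}

\begin{lemma}
  \label{lem:stable}
  Fix $c>0$, a finite set $\set{J}$, an index $j \in \set{J}$, and
  positive numbers $(\lambda_k)_{k \in \set{J}}$ that sum to one. Along a
  sequence of dimensions $n \to \infty$, let $(M_k,\vect{Z}_k)$,
  $k \in \set{J}$, be independent pairs, where $M_k$ takes finitely many
  values and $\vect{Z}_k$ is an $n$-vector of finite second moment. Put
  $\vect{Z} = \sum_k \sqrt{\lambda_k}\, \vect{Z}_k$, and suppose that
  \begin{subequations}
    \begin{align}
      h(\vect{Z}_k | M_k) & = \frac{n}{2} \ln (2\pi e),
      \quad k \in \set{J} \label{eq:hyp1} \\
      h(\vect{Z} | M_{\set{J}}) & \leq \frac{n}{2} \ln (2\pi e) + o(n)
      \label{eq:hyp2} \\
      \E{\|\vect{Z}_j\|^2} & \leq nc. \label{eq:hyp3}
    \end{align}
  \end{subequations}
  Fix $t>0$, and let $\vect{V}_k = \vect{Z}_k + \sqrt{t}\,\vect{N}_k$,
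  where the $\vect{N}_k$ are standard Gaussian vectors independent of
  each other and of everything else. Then, for every $k \in \set{J}$,
  \begin{subequations}
    \begin{align}
      I(\vect{Z}_k; \vect{V}_k | M_k) & \leq \frac{nc}{2t} + o(n)
      \label{eq:con1} \\
      \mmse(\vect{Z}_k | \vect{V}_k, M_k) & \leq nc + o(n).
      \label{eq:con2}
    \end{align}
  \end{subequations}
\end{lemma}

\begin{IEEEproof}
  The vector $\vect{N} = \sum_k \sqrt{\lambda_k}\,\vect{N}_k$ is standard
  Gaussian. For $s>0$ define
  \begin{align*}
    m(s) & = \mmse(\vect{Z} | \vect{Z} + \sqrt{s}\,\vect{N}, M_{\set{J}}) \\
    m_k(s) & = \mmse(\vect{Z}_k | \vect{Z}_k + \sqrt{s}\,\vect{N}_k, M_k) \\
    \Delta(s) & = h(\vect{Z} + \sqrt{s}\,\vect{N} | M_{\set{J}}) \\
    & \quad - \sum_k \lambda_k h(\vect{Z}_k + \sqrt{s}\,\vect{N}_k | M_k).
  \end{align*}
  An estimator of $\vect{Z}$ that sees $M_{\set{J}}$ and all the vectors
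  $\vect{Z}_k + \sqrt{s}\,\vect{N}_k$ can form
  $\vect{Z} + \sqrt{s}\,\vect{N}$. By independence, its least mean
  squared error is $\sum_k \lambda_k m_k(s)$. Hence
  $m(s) \geq \sum_k \lambda_k m_k(s)$. By \eqref{eq:immse},
  \begin{equation*}
    \Delta(s) = \frac12 \int_s^\infty
    \Bigl( m(x) - \sum_k \lambda_k m_k(x) \Bigr) \frac{\mathrm{d}x}{x^2},
  \end{equation*}
  so $\Delta$ is nonincreasing.

  Now keep $n$ fixed and let $s \downarrow 0$. Each subtracted entropy in
  $\Delta(s)$ is at least $h(\vect{Z}_k|M_k)$. The first entropy has
  limit superior at most $h(\vect{Z}|M_{\set{J}})$, because the second
  moments converge and the relative entropy with respect to a Gaussian
  law is weakly lower semicontinuous. By \eqref{eq:hyp1} and
  \eqref{eq:hyp2} we conclude that
  \begin{equation}
    \label{eq:Delta}
    \Delta(t) \leq h(\vect{Z}|M_{\set{J}}) - \frac{n}{2} \ln(2\pi e)
    \leq o(n).
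  \end{equation}

  Next define
  \begin{equation*}
    u_k = \frac{2}{n} h(\vect{V}_k|M_k) - \ln(2\pi e), \qquad
    d_k = u_k - \sum_{l} \lambda_l u_l.
  \end{equation*}
  Applying \eqref{eq:epi} to the vectors $\sqrt{\lambda_k}\,\vect{V}_k$
  gives $\sum_k \lambda_k e^{d_k} \leq e^{2\Delta(t)/n}$. Since
  $\sum_k \lambda_k d_k = 0$, it follows from \eqref{eq:Delta} that
  \begin{equation*}
    \sum_k \lambda_k \bigl( e^{d_k} - 1 - d_k \bigr) \leq o(1).
  \end{equation*}
  The function $e^d - 1 - d$ is nonnegative and is bounded away from zero
  outside any neighborhood of $d=0$. Hence every $d_k$ tends to zero, and
  $u_k = u_j + o(1)$. By \eqref{eq:hyp3} and \eqref{eq:maxent},
  $u_j \leq \ln(c+t)$. Therefore
  \begin{align*}
    I(\vect{Z}_k;\vect{V}_k|M_k) & = \frac{n}{2} (u_k - \ln t) \\
    & \leq \frac{n}{2} \ln \Bigl( 1 + \frac{c}{t} \Bigr) + o(n),
  \end{align*}
  which implies \eqref{eq:con1}. Finally, $m_k$ is nondecreasing, so
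  \eqref{eq:immse} gives $I(\vect{Z}_k;\vect{V}_k|M_k) \geq m_k(t)/(2t)$.
  Together with \eqref{eq:con1}, this proves \eqref{eq:con2}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:face}]
  The sum rate $\CG(P(\set{K})/\sigma^2)$ can be reached by ignoring the
  states, and by Lemma~\ref{lem:genie} it cannot be exceeded. If
  $\sigma_0>0$, then \eqref{eq:face} describes the capacity region
  without state information. If $\sigma_0 = 0$, then \eqref{eq:face} for
  nonempty $B$ is \eqref{eq:inner} with $W_{k,i} = S_{k,i}$ and
  $\gamma = \gamma^*$. In both cases \eqref{eq:face} is sufficient.

  For necessity, take a tuple in $\set{C}$ that attains the sum capacity,
  and a corresponding sequence of codes. By \eqref{eq:fano},
  \eqref{eq:hY}, and \eqref{eq:hYM}, all with $B = \set{K}$,
  \begin{equation}
    \label{eq:tight}
    h(\vect{Y}|M_{\set{K}}) = \frac{n}{2} \ln (2\pi e \sigma^2) + o(n).
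  \end{equation}
  Let $\set{J} = \{ 0 \leq k \leq K : \sigma_k > 0 \}$, let $j$ attain
  the minimum in \eqref{eq:gstar_private}, and set
  \begin{equation*}
    \vect{Z}_k = \vect{T}_k/\sigma_k, \qquad
    \lambda_k = \sigma_k^2/\sigma^2, \qquad c = 1+\gamma^*,
  \end{equation*}
  with $\vect{T}_k$ as in \eqref{eq:T}.

  We check the hypotheses of Lemma~\ref{lem:stable}. Given $M_k$, the
  sequences $T_k^{i-1}$ and $S_k^{i-1}$ determine each other recursively.
  Hence $h(T_{k,i}|T_k^{i-1},M_k) = h(S_{k,i})$, which gives
  \eqref{eq:hyp1}. For $k \notin \set{J}$ the vector $\vect{T}_k$ is a
  function of $M_k$. Thus $\vect{Y}$ differs from $\sigma\vect{Z}$ by a
  function of the messages, and \eqref{eq:tight} gives \eqref{eq:hyp2}.
  Hypothesis~\eqref{eq:hyp3} follows from \eqref{eq:Tpower}.

  Fix $B \subseteq \set{K}$ and $t>0$, and let
  $\vect{V} = (\vect{V}_k)_{k \in \Bc \cap \set{J}}$. By data processing,
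  independence, and \eqref{eq:con1},
  \begin{align}
    I(\vect{Y};\vect{V}|M_{\Bc})
    & \leq \sum_{k \in \Bc \cap \set{J}} I(\vect{Z}_k;\vect{V}_k|M_k)
    \nonumber \\
    & \leq \frac{nKc}{2t} + o(n). \label{eq:cheap}
  \end{align}
  Given $(\vect{V},M_{\Bc})$, the vectors $\vect{T}_0,\ldots,\vect{T}_K$
  are still independent. Using \eqref{eq:Tpower} for $k \in B \cup \{0\}$
  and \eqref{eq:con2} for $k \in \Bc \cap \set{J}$, we obtain
  \begin{align}
    & \frac{1}{n} \mmse(\vect{Y}|\vect{V},M_{\Bc}) \nonumber \\
    & \quad \leq P(B) + \sum_{k \in B \cup \{0\}} \sigma_k^2
    + c \sum_{k \in \Bc} \sigma_k^2 + o(1) \nonumber \\
    & \quad = \sigma^2 + P(B) + \gamma^* \sum_{k \in \Bc} \sigma_k^2 + o(1).
    \label{eq:resid}
  \end{align}
  We now write
  \begin{multline*}
    I(M_B;\vect{Y}|M_{\Bc}) = I(\vect{Y};\vect{V}|M_{\Bc}) \\
    + h(\vect{Y}|\vect{V},M_{\Bc}) - h(\vect{Y}|M_{\set{K}}).
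  \end{multline*}
  The first term is bounded by \eqref{eq:cheap}, the second by
  \eqref{eq:maxent} and \eqref{eq:resid}, and the third is given by
  \eqref{eq:tight}. Letting $n \to \infty$ in \eqref{eq:fano}, we find
  that $R(B)$ exceeds the right-hand side of \eqref{eq:face} by at most
  $Kc/(2t)$. Since $t$ can be arbitrarily large, \eqref{eq:face} follows.
\end{IEEEproof}

The case $\sigma_0>0$ of this converse is akin to the corner-point
problem of the Gaussian interference channel, which Polyanskiy and Wu
\cite{PW} solved using transportation inequalities. The vectors
$\vect{V}_k$ play a role similar to that of the auxiliary receivers of
Gohari and Nair \cite{GN}.

\section{The Shared-States Scenario}

A state that is known to several transmitters lets them send coherent
signals, and this can increase the sum capacity. The following result
covers the case where the entire noise is common.

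\begin{theorem}[\cite{LScommon}]
  \label{thm:LScommon}
  In the single-state scenario with $K=2$, the region $\set{C}$ comprises
  the nonnegative pairs with
  $R_1+R_2 \leq \CG\bigl( (\sqrt{P_1}+\sqrt{P_2})^2/\sigma^2 \bigr)$.
\end{theorem}

To handle an arbitrary pattern of sharing, we divide each state among the
transmitters that know it and apply Lemma~\ref{lem:inner}. A state that
is divided equally among $d$ transmitters contributes only $1/d$ of its
variance to $v(\set{K})$. Under a total power constraint this division
turns out to be optimal.

Throughout this section there is no receiver noise, sums over $A$ run
over the nonempty subsets of $\set{K}$, and $\vect{g} = (g_1,\ldots,g_K)$
denotes a vector of positive weights. Define
\begin{equation}
  \label{eq:gstar}
  \gamma^* = \inf_{\vect{g}}
  \frac{\sum_{k} P_k/g_k}{\sum_A \sigma_A^2/g(A)}.
\end{equation}
This number is finite, and it is at least $\min_k P_k/\sigma^2$. If all
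the states are private, it agrees with \eqref{eq:gstar_private}. Let
$\set{S}(r)$ denote the simplex of nonnegative tuples with
$R(\set{K}) \leq r$.

\begin{theorem}
  \label{thm:shared}
  In the shared-states scenario the following hold.
  \begin{enumerate}
  \item If \eqref{eq:power} is replaced by the constraint that the
    average powers of the transmitters sum to at most $P_{\mathrm{tot}}$,
    then the capacity region is $\set{S}(\CG(\gamma))$, where
    \begin{equation}
      \label{eq:total}
      \gamma = \frac{P_{\mathrm{tot}}}{\sum_A \sigma_A^2/|A|}.
    \end{equation}
  \item Let $\gamma>0$, and let $\vect{g}$ satisfy $g(A) \geq \max_k g_k$
    whenever $\sigma_A>0$. If the individual powers are
    \begin{equation}
      \label{eq:matched}
      P_k = \gamma g_k^2 \sum_{A \ni k} \frac{\sigma_A^2}{g(A)^2},
      \quad k \in \set{K},
    \end{equation}
    then $\set{C} = \set{S}(\CG(\gamma))$.
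  \item For arbitrary individual powers, $\set{S}(r) \subseteq \set{C}$
    if, and only if, $r \leq \CG(\gamma^*)$.
  \end{enumerate}
\end{theorem}

In the single-state scenario, Part~2 with $g_k = \sqrt{P_k}$ recovers
Theorem~\ref{thm:LScommon}. It also covers symmetric channels in which
private and shared states appear together.

\begin{example}
  Suppose that all the powers equal $P$ and that $\sigma_A^2$ depends
  only on $|A|$. Part~2 with equal weights shows that
  $\set{C} = \set{S}(\CG(\gamma))$, where $\gamma$ is given by
  \eqref{eq:total} with $P_{\mathrm{tot}} = KP$. For two transmitters
  with a common state of variance $\sigma_{\mathrm{c}}^2$ and private
  states of variance $\sigma_{\mathrm{p}}^2$ each, the capacity region is
  thus
  \begin{equation*}
    R_1 + R_2 \leq \CG\Bigl(
    \frac{P}{\sigma_{\mathrm{p}}^2 + \sigma_{\mathrm{c}}^2/4} \Bigr).
  \end{equation*}
\end{example}

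The three converses follow from one outer bound. To derive it, we reveal
to the receiver every state whose weight $g(A)$ exceeds a threshold, and
we then integrate over the threshold. The variance estimate in the proof
is of the same type as the variance-drop lemma in \cite{MB}.

\begin{lemma}
  \label{lem:outer}
  In the shared-states scenario, fix a code, a weight vector $\vect{g}$,
  and a nonempty $B \subseteq \set{K}$. Let $p_k$ be the average power
  used by Transmitter~$k$, let $t_0 = \max_{k \in B} g_k$, and let
  $\rho = \frac1n I(M_B;\vect{Y}|M_{\Bc})$. Then
  \begin{equation}
    \label{eq:outer}
    \bigl( e^{2\rho} - 1 \bigr)
    \sum_A \frac{\sigma_A^2}{\max\{g(A),t_0\}}
    \leq \sum_{k \in \set{K}} \frac{p_k}{g_k}.
  \end{equation}
\end{lemma}

\begin{IEEEproof}
  We refer to the messages and to the state sequences $\vect{S}_A$ as
  sources. They are independent. Give $\vect{S}_A$ the weight $g(A)$.
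  Give $M_k$ the weight $g_k$ if $k \in B$, and infinite weight
  otherwise. A finite weight is thus the sum of $g_k$ over the
  transmitters that have access to the source. For $t \geq t_0$, let
  $F_t$ be the collection of sources whose weight exceeds $t$. Write
  $X_i = \sum_k X_{k,i}$, and define
  \begin{equation*}
    s(t) = \sum_{A : g(A) \leq t} \sigma_A^2, \qquad
    q(t) = \frac1n \sum_{i=1}^n \mmse(X_i|F_t).
  \end{equation*}

  We first show that
  \begin{equation}
    \label{eq:level}
    \bigl( e^{2\rho} - 1 \bigr) s(t) \leq q(t), \quad t \geq t_0.
  \end{equation}
  We may assume that $s(t)>0$. The collection $F_t$ contains $M_{\Bc}$
  and is independent of $M_B$, so
  \begin{align*}
    n\rho & \leq I(M_B;\vect{Y}|F_t) \\
    & \leq \sum_{i=1}^n \bigl( h(Y_i|F_t) - h(Y_i|Y^{i-1},F_t,M_B) \bigr).
  \end{align*}
  Up to a function of $F_t$, the output $Y_i$ equals $X_i$ plus a
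  Gaussian variable of variance $s(t)$. This variable is independent of
  the collection formed by $F_t$, the messages, and the states before
  time $i$, and that collection determines $X_i$ and $Y^{i-1}$. The
  second entropy is therefore at least $\frac12 \ln(2\pi e s(t))$. By
  \eqref{eq:maxent}, the first is at most
  $\frac12 \ln \bigl(2\pi e (s(t) + \mmse(X_i|F_t))\bigr)$. By concavity,
  $\rho \leq \CG(q(t)/s(t))$, which is \eqref{eq:level}.

  We next show that
  \begin{equation}
    \label{eq:budget}
    \int_{t_0}^\infty q(t) \, \frac{\mathrm{d}t}{t^2}
    \leq \sum_k \frac{p_k}{g_k}.
  \end{equation}
  List the sources as $\xi_1,\xi_2,\ldots$ so that their weights satisfy
  $w_1 \geq w_2 \geq \cdots$. Fix $i$, and define
  \begin{equation*}
    D_{k,j} = \E{X_{k,i}|\xi_1,\ldots,\xi_j}
    - \E{X_{k,i}|\xi_1,\ldots,\xi_{j-1}}
  \end{equation*}
  and $D_j = \sum_k D_{k,j}$. Martingale differences are orthogonal, so
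  \begin{align*}
    \mmse(X_i|F_t) & = \sum_{j : w_j \leq t} \E{D_j^2} \\
    \sum_j \E{D_{k,j}^2} & \leq \E{X_{k,i}^2}.
  \end{align*}
  Because the sources are independent, $D_{k,j}$ is zero unless
  Transmitter~$k$ has access to $\xi_j$. For finite $w_j$, the
  Cauchy--Schwarz inequality thus gives
  $D_j^2 \leq w_j \sum_k D_{k,j}^2/g_k$. Consequently,
  \begin{align*}
    \int_{t_0}^\infty \mmse(X_i|F_t) \, \frac{\mathrm{d}t}{t^2}
    & = \sum_{j : w_j < \infty} \frac{\E{D_j^2}}{\max\{w_j,t_0\}} \\
    & \leq \sum_k \frac{\E{X_{k,i}^2}}{g_k}.
  \end{align*}
  Averaging over $i$ proves \eqref{eq:budget}.

  Finally,
  \begin{equation*}
    \int_{t_0}^\infty s(t) \, \frac{\mathrm{d}t}{t^2}
    = \sum_A \frac{\sigma_A^2}{\max\{g(A),t_0\}},
  \end{equation*}
  so integrating \eqref{eq:level} and using \eqref{eq:budget} yields
  \eqref{eq:outer}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:shared}]
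  Call $\alpha = (\alpha_{A,k})_{k \in A}$ a splitting if its entries are
  nonnegative and $\sum_{k \in A} \alpha_{A,k} = 1$ for every nonempty
  $A$. Each splitting gives a decomposition of the noise as in
  Lemma~\ref{lem:inner}, with
  \begin{equation*}
    W_{k,i} = \sum_{A \ni k} \alpha_{A,k} S_{A,i}, \qquad
    v_k(\alpha) = \sum_{A \ni k} \alpha_{A,k}^2 \sigma_A^2.
  \end{equation*}
  By that lemma,
  \begin{equation}
    \label{eq:simplex}
    \set{S}(\CG(\gamma)) \subseteq \set{C}
    \quad \text{if $\gamma v_k(\alpha) \leq P_k$ for all $k$.}
  \end{equation}

  For Part~1, take $\alpha_{A,k} = 1/|A|$, so that
  $v(\set{K}) = \sum_A \sigma_A^2/|A|$. For any positive $\gamma'$ below
  the value in \eqref{eq:total}, the total power can be divided into
  positive powers $P_k \geq \gamma' v_k$. Achievability thus follows from
  \eqref{eq:simplex}. The converse follows from \eqref{eq:fano} and
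  Lemma~\ref{lem:outer}, with $B = \set{K}$ and all the weights equal to
  one.

  For Part~2, take $\alpha_{A,k} = g_k/g(A)$. Then \eqref{eq:matched}
  says that $\gamma v_k = P_k$, and \eqref{eq:simplex} applies.
  Equation~\eqref{eq:matched} also implies that
  $\sum_k P_k/g_k = \gamma \sum_A \sigma_A^2/g(A)$. With $B = \set{K}$,
  the maximum in \eqref{eq:outer} equals $g(A)$ whenever $\sigma_A > 0$.
  Hence $\rho \leq \CG(\gamma)$, which gives the converse.

  For Part~3, suppose first that $\set{S}(r) \subseteq \set{C}$. Given
  $\vect{g}$, let $k$ be an index of smallest weight and take $B=\{k\}$,
  so that $g(A) \geq t_0$ for every $A$. Since $\set{C}$ contains a tuple
  with $R_k = r$, Lemma~\ref{lem:outer} and \eqref{eq:fano} show that
  $e^{2r}-1$ is at most the ratio in \eqref{eq:gstar}. This holds for
  every $\vect{g}$, so $r \leq \CG(\gamma^*)$.

  For the other direction, by \eqref{eq:simplex} it suffices to find a
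  splitting with
  \begin{equation}
    \label{eq:best}
    \gamma^* v_k(\alpha) \leq P_k, \quad k \in \set{K}.
  \end{equation}
  For a probability vector $\mu$ on $\set{K}$, let
  $\Phi(\alpha,\mu) = \sum_k \mu_k v_k(\alpha)/P_k$. This function is
  continuous, convex in $\alpha$, and linear in $\mu$, and both arguments
  range over compact convex sets. By the minimax theorem,
  \begin{equation}
    \label{eq:minimax}
    \min_\alpha \max_k \frac{v_k(\alpha)}{P_k}
    = \max_\mu \min_\alpha \Phi(\alpha,\mu).
  \end{equation}
  If $\mu$ has positive entries, put $g_k = P_k/\mu_k$ and
  $\alpha_{A,k} = g_k/g(A)$. Then $\sum_k P_k/g_k = 1$, so by
  \eqref{eq:gstar}
  \begin{equation*}
    \Phi(\alpha,\mu) = \sum_A \frac{\sigma_A^2}{g(A)}
    \leq \frac{1}{\gamma^*}.
  \end{equation*}
  Since $\min_\alpha \Phi(\alpha,\mu)$ is continuous in $\mu$, the
  right-hand side of \eqref{eq:minimax} is at most $1/\gamma^*$. This
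  proves \eqref{eq:best}.
\end{IEEEproof}

\noindent
\textbf{Computing the sum of the messages:} In the quiet direction the
channel adds its inputs almost without error. This also settles, for all
powers, the problem of computing a sum over this channel, in the sense of
Nazer and Gastpar \cite{NG}.

\begin{corollary}
  In the shared-states scenario, let every message take
  $\nu = \lceil e^{nR} \rceil$ values, and suppose that the receiver need
  only recover $\sum_k M_k$ modulo $\nu$. The supremum of the rates $R$
  at which the error probability can tend to zero is $\CG(\gamma^*)$.
\end{corollary}

\begin{IEEEproof}
  Let $0<\gamma<\gamma^*$ and $R<\CG(\gamma)$. Use \eqref{eq:filter} with
  a splitting that satisfies \eqref{eq:best}, with a single frame of
  length $\ell = n$, and with
  $\vect{U}_k = (M_k/\nu)\, \vect{b}/\|\vect{b}\|$. Transmitter~$k$ then
  uses energy at most $1 + n\gamma v_k$, which is below $nP_k$ for large
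  $n$. By \eqref{eq:GG}, the projection of $\vect{Y}$ on
  $\vect{b}/\|\vect{b}\|$ is $\sum_k M_k/\nu$ plus Gaussian noise of
  standard deviation $\sigma a^{1-n}$. Since $R < \ln a$, we have
  $\nu a^{-n} \to 0$, and rounding recovers the sum with probability
  tending to one.

  Conversely, the sum and any $K-1$ messages determine the remaining
  message. By Fano's inequality,
  $nR \leq I(M_B;\vect{Y}|M_{\Bc}) + o(n)$ for every singleton $B$.
  Applying Lemma~\ref{lem:outer} as in the proof of Part~3 gives
  $R \leq \CG(\gamma^*)$.
\end{IEEEproof}

\section{Summary}

We have found the capacity region of the two-user Gaussian MAC whose
noise is the sum of two independent white Gaussian states, each known
strictly causally to one encoder. It is achieved by letting the encoders
apply the same filter to their own states. For $K$ symmetric users with
private states and no receiver noise, the inner bound of \cite{LSY}
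yields at most a fraction $1/K$ of the gain in individual rate.

The same scheme achieves every tuple that attains the sum capacity when
$K$ users have private Gaussian states. When independent Gaussian states
are shared in any pattern and there is no receiver noise, it achieves the
capacity region under a total power constraint, and under individual
constraints as in Part~2 of Theorem~\ref{thm:shared}. For arbitrary
individual powers, our results leave the full region open when there are
three or more users, when there is receiver noise, or when private and
shared states appear together.

\end{document}
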